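# A SHORT PROOF OF THE REGRET GUARANTEE FOR VALUE-BASED RLVR: CANCELLING THE VALUE FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Value-based reinforcement learning with verifiable rewards (RLVR) can fit a language model and a value function together by minimizing a squared trajectory residual. Anonymous (2026) proves a regret guarantee for this method through five lemmas, using uniform convergence of the loss and a hypothesis on the learned value function. We give a self-contained proof in two steps. The first subtracts two expectations of the same residual, so that the value function cancels. The second applies Markov's inequality once to show that a poor candidate rarely beats the comparator on the sample. The argument proves the full theorem and strengthens it: the value-selection hypothesis and its error term disappear, and the statistical term improves from $n^{-1/4}$ to $n^{-1/2}$.

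## 1 INTRODUCTION

In RLVR, a large language model (LLM) receives one reward after completing a response. Path-consistency methods suit this feedback because their optimality equations can be summed along a trajectory (Nachum et al., 2017a;b). Several LLM algorithms minimize the square of the resulting residual (Richemond et al., 2024; Yuan et al., 2025). Anonymous (2026), hereafter *the source paper*, studies a version with two Kullback–Leibler (KL) penalties, one toward a reference model and one toward the previous iterate. Its main guarantee, Theorem 5.2, bounds the cumulative regret under local coverage without assuming that any candidate has zero residual.

The proof in the source paper, which is the only earlier proof of that theorem known to us, compares policies through their value functions. It shows that the learned value approximates the learned policy's objective, and that a second value function approximates the comparator's objective. A value-selection hypothesis then connects the two. Sampling error is handled by estimating the losses of all candidates uniformly with Hoeffding's inequality.

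Neither the values nor the losses need to be estimated. Every policy sees the same prompt distribution, so a function of the prompt cancels from a difference of expectations. Moreover, a candidate can be selected only if it fits the sample at least as well as the comparator, and this event can be bounded directly. Both ideas have precedents. The first underlies the regret decompositions of Xie et al. (2024) and Yuan et al. (2025). The second is the Occam argument of Blumer et al. (1987), used in exponential-moment form by Mehta & Williamson (2014). Our contribution is to show that elementary forms of these two ideas make up the entire proof.

- We prove the source paper's regret theorem using one application of Cauchy–Schwarz, one of Markov's inequality, and a union bound. We invoke no concentration theorem or performance-difference lemma.
- The same steps remove the value-selection hypothesis and give the rate $n^{-1/2}$. When each learned policy collects the next batch, the trust-region cost is paid once instead of in every round.
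- The identity behind the first step also gives the source paper's consistency result, its Theorem 3.1, through the classical Gibbs argument.

## 2 PRELIMINARIES

A prompt $x$ is drawn from $\rho$. A policy generates a completion $y=(a_0,\dots,a_{H-1})$ over a finite vocabulary with probability $\pi(y\mid x)=\prod_i\pi(a_i\mid s_i)$, where $s_i=(x,a_{<i})$. Steps after termination contribute a factor of one. The reward is $R(x,y)\in\{0,1\}$.

We write $\mathbb E_\pi$ for expectation over $x\sim\rho$ and $y\sim\pi(\cdot\mid x)$. A policy written without arguments denotes its trajectory probability, so $\log(\nu/\pi)$ is the sum of the token log-ratios. Thus $\mathrm{KL}(\nu\|\pi):=\mathbb E_\nu\log(\nu/\pi)\ge0$ equals the token-wise divergence of the source paper.

Fix a reference policy $\pi_{\rm ref}$ and weights $\beta>0$, $\zeta\ge0$, and put $\lambda=\beta+\zeta$. The target objective and the objective of round $t$ are

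$$
J(\pi)=\mathbb E_\pi R-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}),\qquad
J_t(\pi)=J(\pi)-\zeta\,\mathrm{KL}(\pi\|\pi_{t-1}).
\tag{2.1}
$$

The sampling policy $\pi_{t-1}$ may depend arbitrarily on the history before round $t$.

## 3 MAIN ALGORITHM

We recall the algorithm of the source paper. For a policy $\pi$ and a function $V$ of the prompt, define the residual

$$
\Delta_t(\pi,V)=V-R+\beta\log\frac{\pi}{\pi_{\rm ref}}+\zeta\log\frac{\pi}{\pi_{t-1}},
$$

which is a function of $(x,y)$. Round $t$ draws $n$ pairs that, given the history, are independent with law $\rho(x)\pi_{t-1}(y\mid x)$. Let

$$
\mathcal L_t(\pi,V)=\mathbb E_{\pi_{t-1}}\big[\Delta_t(\pi,V)^2\big],
$$

and let $\widehat{\mathcal L}_t(\pi,V)$ be the corresponding sample average. Given a policy class $\Pi$, a value class $\mathcal V$, and radii $\varepsilon_1,\delta_t\ge0$, the algorithm chooses

$$
(\widehat\pi_t,\widehat V_t)\in\operatorname*{arg\,min}_{\Pi_t\times\mathcal V}\widehat{\mathcal L}_t,
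\qquad
\Pi_t=\{\pi\in\Pi:\mathrm{KL}(\pi\|\pi_{\rm ref})\le\varepsilon_1,\ \mathrm{KL}(\pi\|\pi_{t-1})\le\delta_t\}.
$$

We need one identity. Substitute $\log\pi=\log\nu-\log(\nu/\pi)$ in the residual and average under a policy $\nu$. Whenever the divergences are finite, this gives

$$
\mathbb E_\nu\,\Delta_t(\pi,V)=\mathbb E_\rho V-J_t(\nu)-\lambda\,\mathrm{KL}(\nu\|\pi).
\tag{3.1}
$$

The term $\mathbb E_\rho V$ is the same for every $\nu$. A first consequence of the identity is the consistency equation that motivates the loss.

**Theorem 3.1** (Theorem 3.1 of the source paper)**.** *Fix a prompt $x$ at which the round-$t$ objective is not identically $-\infty$. Let $\pi_t^\star(\cdot\mid x)$ maximize that objective over all policies, and let $V_t^\star(x)$ be the maximum. Then every $y$ in the support of $\pi_t^\star(\cdot\mid x)$ satisfies*

$$
V_t^\star(x)=R(x,y)-\beta\log\frac{\pi_t^\star(y\mid x)}{\pi_{\rm ref}(y\mid x)}-\zeta\log\frac{\pi_t^\star(y\mid x)}{\pi_{t-1}(y\mid x)}.
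$$

As in the source paper's proof, the absorbing state has value zero and the maximization is over the full probability simplex. The regret analysis does not depend on this theorem.

## 4 REGRET GUARANTEE

We use the following part of the source paper's Assumption 1. Our $C_{\rm ref}$ and $C_t$ stand for its $C_{\rm ref}(\varepsilon_1)$ and $C_{t-1}(\delta_t)$.

**Assumption 1** (Local policy regularity)**.** *There are finite $C_{\rm ref},C_t\ge1$ such that, for every $\pi\in\Pi_t$ and all $s,a,x,y$,*

$$
\left|\log\frac{\pi(a\mid s)}{\pi_{\rm ref}(a\mid s)}\right|\le\log C_{\rm ref},\qquad
\left|\log\frac{\pi(a\mid s)}{\pi_{t-1}(a\mid s)}\right|\le\log C_t,\qquad
\frac{\pi(y\mid x)}{\pi_{t-1}(y\mid x)}\le C_t.
$$

These policies therefore have a common support, and all ratios are taken on it.

**Theorem 4.1.** *Let Assumption 1 hold, let $\Pi_t$ and $\mathcal V$ be finite, and let $|V|\le B_V$ for all $V\in\mathcal V$. Fix $\delta\in(0,1)$ and a comparator $\pi^\dagger\in\bigcap_{t=1}^T\Pi_t$. Define*

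$$
\alpha_t=\min_{V\in\mathcal V}\mathcal L_t(\pi^\dagger,V),\qquad
B_t=B_V+1+\beta H\log C_{\rm ref}+\zeta H\log C_t,
$$

$$
\ell_t=\log\frac{T|\Pi_t||\mathcal V|}{\delta},\qquad
r_t=\sqrt{C_t\big(\alpha_t+B_t^2\min\{1,\ell_t/n\}\big)}.
$$

*With probability at least $1-\delta$, simultaneously for $t=1,\dots,T$,*

$$
J(\pi^\dagger)-J(\widehat\pi_t)\le2r_t+\zeta\delta_t.
\tag{4.1}
$$

Since $\min\{1,z\}\le\sqrt z$ for $z\ge0$, summing (4.1) gives

$$
\sum_{t=1}^T\big[J(\pi^\dagger)-J(\widehat\pi_t)\big]
\le\sum_{t=1}^T\left[2\sqrt{C_t}\left(\sqrt{\alpha_t}+B_t\sqrt[4]{\frac{\ell_t}{n}}\right)+\zeta\delta_t\right].
\tag{4.2}
$$

Theorem 5.2 of the source paper asserts (4.2) up to an absolute constant, with an additional error $\eta_t$ in each summand. It also assumes that $\pi^\dagger$ maximizes $J$ over $\Pi$ and that

$$
\mathbb E_\rho\widehat V_t\ge\mathbb E_\rho V_t^\dagger-\eta_t,
\tag{4.3}
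$$

where $V_t^\dagger$ attains $\alpha_t$. Theorem 4.1 therefore implies it for every sample size and needs neither of these two hypotheses. Here the tolerance $\eta_t$ is read as nonnegative; Remark B.1 covers negative values as well.

Table 1 compares the proofs. Both use the bound $|\Delta_t|\le B_t$, Cauchy–Schwarz, and a union bound.

Table 1: The two proofs of the regret guarantee. Lemma numbers refer to the source paper.

| Task | Source paper | This paper |
|---|---|---|
| From loss to regret | Relate values to objectives (C.4), apply this to two pairs, and connect them by (4.3) (C.5) | Subtract two expectations of one residual |
| From sample to loss | Prove two-sided uniform convergence by Hoeffding's inequality (C.2), then transfer it to the minimizer (C.3) | Apply Markov's inequality to one product |

Keeping a negative term that the proof of Theorem 4.1 discards also improves the trust-region cost.

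**Corollary 4.2.** *In the setting of Theorem 4.1, suppose that $\pi_t=\widehat\pi_t$ for $t\ge1$. With probability at least $1-\delta$,*

$$
\sum_{t=1}^T\big[J(\pi^\dagger)-J(\widehat\pi_t)\big]\le\zeta\delta_1+2\sum_{t=1}^Tr_t.
$$

## 5 CONCLUSION

The regret of joint policy–value fitting is controlled by the learned pair's own residual, from which the value function cancels. Together with a direct comparison on the sample, this gives a shorter proof of a stronger guarantee. Like the original theorem, the result concerns exact empirical minimization over finite classes under trajectory-level coverage.

## AI USE STATEMENT

An AI system produced the text and proofs of this paper. The proofs have not been checked with a proof assistant.

## A TECHNICAL PROOFS FOR SECTION 3

***Proof of Theorem 3.1.*** Take $\rho$ to be the point mass at $x$, and set

$$
w=\pi_{\rm ref}^{\beta/\lambda}\,\pi_{t-1}^{\zeta/\lambda}\,e^{R/\lambda},
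$$

omitting the middle factor if $\zeta=0$. A policy with mass outside $\{w>0\}$ has $J_t=-\infty$, so the hypothesis gives $Z=\sum_yw(x,y)>0$. The distribution $\pi=w/Z$ defines a policy through its next-token conditionals. With $V=\lambda\log Z$, taking logarithms shows that $\Delta_t(\pi,V)=0$ on $\{w>0\}$. For every $\nu$ supported on this set, (3.1) becomes

$$
J_t(\nu)=V-\lambda\,\mathrm{KL}(\nu\|\pi).
$$

Hence $\pi_t^\star=\pi$ and $V_t^\star=V$, and the claimed equation is $\Delta_t(\pi,V)=0$. □

## B TECHNICAL PROOFS FOR SECTION 4

***Proof of Theorem 4.1.*** Condition on the history before round $t$. This fixes $\mu:=\pi_{t-1}$, the class $\Pi_t$, and a function $V_t^\dagger$ attaining $\alpha_t$. Take any $(\pi,V)\in\Pi_t\times\mathcal V$, and write $\Delta=\Delta_t(\pi,V)$ and $L=\mathcal L_t(\pi,V)$.

*Step 1: small loss implies small regret.* Let $h=(\pi-\pi^\dagger)/\mu$. Both $\pi/\mu$ and $\pi^\dagger/\mu$ lie in $[0,C_t]$, so $h^2\le C_t(\pi+\pi^\dagger)/\mu$ and $\mathbb E_\mu h^2\le2C_t$. Subtract (3.1) at $\nu=\pi^\dagger$ from (3.1) at $\nu=\pi$, and apply Cauchy–Schwarz:

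$$
J_t(\pi^\dagger)-J_t(\pi)+\lambda\,\mathrm{KL}(\pi^\dagger\|\pi)
=\mathbb E_\mu[h\Delta]\le\sqrt{2C_tL}.
\tag{B.1}
$$

Divergences are nonnegative and $\mathrm{KL}(\pi^\dagger\|\mu)\le\delta_t$, so (2.1) yields $J(\pi^\dagger)-J(\pi)\le\sqrt{2C_tL}+\zeta\delta_t$.

*Step 2: a pair with large loss is rarely selected.* By Assumption 1 and the triangle inequality, every residual is at most $B_t$ in absolute value. Thus $u=\Delta_t(\pi^\dagger,V_t^\dagger)^2/B_t^2$ and $v=\Delta^2/B_t^2$ lie in $[0,1]$. Bounding the convex functions $2^u$ and $2^{-v}$ by their chords gives

$$
2^{u-v}\le(1+u)(1-v/2)\le1+u-v/2.
$$

If $(\pi,V)$ is selected, its empirical loss is at most that of $(\pi^\dagger,V_t^\dagger)$. The values of $u,v$ at the $n$ sample points then satisfy $\prod_{k=1}^n2^{u_k-v_k}\ge1$. By Markov's inequality, independence, and $1+z\le e^z$,

$$
\Pr\big[(\widehat\pi_t,\widehat V_t)=(\pi,V)\big]
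\le\big(\mathbb E_\mu2^{u-v}\big)^n
\le\exp\left(-\frac{n(L-2\alpha_t)}{2B_t^2}\right).
\tag{B.2}
$$

If $L>2\alpha_t+2B_t^2\ell_t/n$, this probability is at most $e^{-\ell_t}=\delta/(T|\Pi_t||\mathcal V|)$. Sum over such pairs, average over the history, and sum over $t$. With probability at least $1-\delta$, no round selects such a pair. Since also $L\le B_t^2$ for every pair, on this event

$$
C_t\,\mathcal L_t(\widehat\pi_t,\widehat V_t)\le2r_t^2\qquad(t=1,\dots,T).
\tag{B.3}
$$

Step 1 now gives (4.1). □

***Proof of Corollary 4.2.*** On the event (B.3), apply (B.1) to $(\widehat\pi_t,\widehat V_t)$ and keep its divergence term. Since $\lambda\ge\zeta$ and $\pi_t=\widehat\pi_t$,

$$
J(\pi^\dagger)-J(\widehat\pi_t)\le2r_t+\zeta\big[\mathrm{KL}(\pi^\dagger\|\pi_{t-1})-\mathrm{KL}(\pi^\dagger\|\pi_t)\big].
$$

The brackets sum to at most $\mathrm{KL}(\pi^\dagger\|\pi_0)\le\delta_1$. □

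**Remark B.1** (Negative tolerances)**.** Allowing $\eta_t<0$ in (4.3) changes only a constant. Apply (3.1) with $\nu=\widehat\pi_t$ to both pairs. On the event (B.3), Cauchy–Schwarz gives

$$
\eta_t\ge\mathbb E_\rho[V_t^\dagger-\widehat V_t]
\ge\mathbb E_{\widehat\pi_t}\big[\Delta_t(\pi^\dagger,V_t^\dagger)-\Delta_t(\widehat\pi_t,\widehat V_t)\big]
\ge-\sqrt{C_t\alpha_t}-\sqrt{C_t\mathcal L_t(\widehat\pi_t,\widehat V_t)}\ge-3r_t.
$$

The right side of (4.1) is therefore at most $\eta_t+5r_t+\zeta\delta_t$, whatever the sign of $\eta_t$.

## C ADDITIONAL WORKS

### C.1 Value-based RL

Multi-step consistency equations for entropy and KL regularization are due to Nachum et al. (2017a;b). Richemond et al. (2024) study the joint policy–value loss with one reference policy and identify its zero with the Gibbs solution. Zhang (2026) treats the case in which the sampler is the reference and minimizes out the prompt-dependent intercept. Appendix A applies the same classical Gibbs calculation with two reference policies, and we claim no novelty for it.

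### C.2 Regret from Regression

The closest precedent for Step 1 is Yuan et al. (2025). They bound regularized suboptimality by the expected trajectory residual of the learned model under the learned and optimal policies. Their main theorem is stated under realizability and uses a change-of-trajectory-measure lemma to obtain state-action coverage. Xie et al. (2024) use a related decomposition for preference optimization, and Gao et al. (2024) cancel prompt-dependent terms by regressing differences between completions. Xu et al. (2026) obtain an $n^{-1/2}$ statistical term for log-ratio regression over a realizable finite class. The equality in (B.1) and the telescoping in Corollary 4.2 are instances of the three-point argument for Bregman divergences (Chen & Teboulle, 1993).

### C.3 Empirical Risk Minimization

The conclusion of Step 2 is a nonexact oracle inequality: the comparator's loss carries a factor larger than one, and the remainder has order $1/n$. Such inequalities are known in much greater generality (Lecué & Mendelson, 2012; Zhivotovskiy, 2017). Excluding poor hypotheses through an exponential moment of the loss difference follows Mehta & Williamson (2014), and the chord bound is standard in Chernoff and PAC-Bayesian arguments (Catoni, 2007). The regret theorem already allows a constant in front of $\sqrt{\alpha_t}$. This is why the fixed base $2$ suffices in (B.2), with no variance estimate and no parameter to optimize.
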